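\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Holes and Rigidity in Q-arrangements of Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix is a Q-matrix when its complementary cones cover Euclidean space.
In dimension $3$, Ghorbal and Kozaily described the uncovered regions, or \emph{holes}, and characterized Q-matrices by signs of subdeterminants. They asked which polynomials and which patterns appear in higher dimensions.
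We show that a characterization by signs in dimension $n$ needs polynomials of degree $\Theta(n^2)$ whose degrees add up to $2^{\Theta(n^2)}$.
The largest number of holes is also $2^{\Theta(n^2)}$, and a hole can have the homotopy type of any finite connected complex.
We then show that the covering property alone can enforce all the collinearities of an arbitrary planar point configuration.
In particular, there are Q-matrices that are not limits of rational Q-matrices, and the set of Q-matrices is not contained in the closure of its interior.
\end{abstract}

\paragraph{AMS/MSC.} 90C33, 14P10, 52C40.

\section*{Introduction}
The \emph{linear complementarity problem} LCP$(q,M)$, for a real $n\times n$ matrix $M$ and $q\in\bbr^n$, consists in finding $w,z\geq 0$ with $w=q+Mz$ and $w\cdot z=0$ \cite{CPS}.
One calls $M$ a \emph{Q-matrix} if there is a solution for every $q$, a \emph{P-matrix} if there is always exactly one, and an \emph{S-matrix} if the constraints other than $w\cdot z=0$ can always be met.
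The vectors $q$ that admit a solution form a union of $2^n$ complementary cones, so the Q-property is a covering property \cite{Murty}.

P-matrices are recognized by the positivity of their principal minors \cite{STW}. A comparable description of Q-matrices has been sought for decades.
Finite tests are due to Gale (see \cite{AC}), to \cite{NS} and to \cite{DM}, and explicit criteria exist for structured matrices, e.g.\ \cite{PGS}.
Two examples of order $4$ indicate that the general case is different. The non-degenerate Q-matrices do not form an open set \cite{KW}, and the signs of the subdeterminants do not decide the Q-property \cite{Morris}.
For order $3$, \cite{GK} analyzed the uncovered regions, which they named holes, and proved that these signs do suffice.
They noted that no pattern was visible in their conditions, and raised the question of the polynomials and sign patterns involved in higher dimensions.
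We are not aware of earlier results on how complicated holes or sign conditions must become as $n$ grows, or on the density of rational Q-matrices.

Our constructions write piecewise linear maps as complementarity problems, which is classical \cite{EL}.
They are related to recent work on the complexity of deciding whether a ReLU network is surjective \cite{FGS,Myr}.
In particular, \cite{Myr} also uses curves that meet at a minimal scale, combined with the intermediate value theorem, and packs many digits into one coordinate.
In that setting the biases of the network are fixed. Here they are entries of $q$, so the covering must hold for all of them, and most of our work goes into meeting this requirement.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:holes} builds matrices with prescribed holes. Section~\ref{sec:alg} deduces the topological and algebraic bounds. Section~\ref{sec:rigid} studies the set of Q-matrices near one of its points, with all entries free to move.

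\textbf{Contributions.}
Theorem~\ref{thm:real} realizes a large class of open polyhedral sets, up to homotopy, as the uncovered set of a non-degenerate matrix of linear size.
By Theorem~\ref{thm:homotopy}, every finite simplicial complex occurs.
Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower} show that the degree required by a sign characterization is $\Theta(n^2)$, and that both the required sum of degrees and the maximal number of holes are $2^{\Theta(n^2)}$.
Theorem~\ref{thm:rigid} shows that the realization space of any planar point configuration is locally a retract of the set of Q-matrices.
By Corollary~\ref{coro:irrational}, any real algebraic number can be forced into the field generated by the entries of all Q-matrices near a suitable one.

\section{Coverings and Circuits}\label{sec:prelim}
We write $[d]=\{1,\dotsc,d\}$, $\one$ for a vector of ones, $e_i$ for the unit vectors, and $\xi^\pm=\max(\pm\xi,0)$ componentwise.
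For an index set $S$, the vector $x_S$ is obtained from $x$ by setting the entries outside $S$ to zero. We identify it with a subvector when convenient.

The solutions of LCP$(q,M)$ correspond, through $\xi=z-w$, to the preimages of $q$ under
\[
\Psi_M(\xi)=\xi^- -M\xi^+ .
\]
The images of the orthants are the \emph{c-cones}.
Following \cite{GK}, a vector is \emph{covered} if it lies in a c-cone, and \emph{surrounded} if it has a covered neighborhood.
The uncovered vectors form an open set $H(M)$, whose connected components are the \emph{holes}.
We call $M$ \emph{non-degenerate} if all c-cones are full-dimensional, that is, if no principal minor vanishes. It is \emph{super-regular} (or R$_0$) if $\Psi_M$ vanishes only at $0$. The first property implies the second.

Since $H(\operatorname{diag}(M,1))=H(M)\times\bbr$, all our examples can be padded to any larger order.

\begin{lemma}\label{lem:stable}
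Let $M$ be super-regular and let $O$ be an open set, possibly empty, containing $\Psi_M^{-1}(q)$. Then $\Psi_{M'}^{-1}(q')\subseteq O$ for all $(q',M')$ close to $(q,M)$.
\end{lemma}
\begin{proof}
By homogeneity and compactness of the sphere, there is $c>0$ with $\norm{\Psi_{M'}(\xi)}\geq c\norm{\xi}$ for all $\xi$ and all $M'$ near $M$. A sequence of counterexamples would therefore accumulate at a preimage of $q$ outside $O$.
\end{proof}

The proof also applies if the columns $e_i$ are perturbed.
We often present a matrix by $n$ linear equations in $n$ complementary pairs of nonnegative variables.
A \emph{basis} is a choice of one variable in each pair such that the corresponding columns are independent. Solving for the basis gives an LCP, and changes the right-hand side by an invertible linear map.

\begin{definition}[Circuit]
A \emph{circuit} with input vector $z$ is a list of \emph{gates}
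\[
E_i=\bigl(b_i+\lambda_i(z,E_1,\dotsc,E_{i-1})\bigr)^+,\qquad i=1,\dotsc,m,
\]
together with an output $F_b(z)=\lambda_0(z,E)$, where the $\lambda_i$ are linear forms.
The \emph{offsets} $b_i$ are free parameters, and we write $F$ for $F_0$.
The circuit is \emph{convex} if $(b,z)\mapsto F_b(z)$ is convex.
A \emph{piece} of the circuit is a linear form in $z$ obtained as the output when each gate is replaced by either $E_i=0$ or $E_i=\lambda_i$.
\end{definition}

A gate is the same thing as an equation $E_i-D_i-\lambda_i=b_i$ in a complementary pair $(D_i,E_i)$. We say it is \emph{on} if $E_i>0$ and \emph{off} if $D_i>0$.

A maximum $\max(f_1,f_2)=f_2+(f_1-f_2)^+$ costs one gate, and longer maxima are accumulated from left to right. Every piece of a maximum is a piece of one of its terms.
Convex circuits include linear forms and are closed under sums, nonnegative multiples and maxima.
The output of a circuit is Lipschitz and positively homogeneous in $(b,z)$. For a convex circuit it is therefore subadditive, which gives
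\begin{equation}\label{eq:sub}
F_b(z)-F_b(0)\leq F_{tb}(z)-F_{tb}(0)\qquad(0\leq t\leq1).
\end{equation}
In particular $F_b(z)\leq F_b(0)+F(z)$.

\section{Prescribing Holes}\label{sec:holes}

\subsection{Branches}
We need an auxiliary function that has a zero on the diagonal whatever its offsets are. For $\beta\in\bbr^3$ let
\[
g_\beta(a,c)=\max\{a+\beta_1,\min\{\beta_3,c+\beta_2\}\},\qquad
\mu(\beta)=\max_{y\in\bbr}\bigl(\abs y-2\abs{g_\beta(y,y)}\bigr).
\]
Note that $g_0(y,y)=y$ and that $g_0(a,c)=0$ when $a\leq0\leq c$.

\begin{lemma}\label{lem:g}
The function $\mu$ is continuous, $\mu(0)=0$, and $\mu(\beta)\geq\max(0,\beta_1)$.
There is a deformation retraction of $\bbr^3$ onto $0$ along which neither $\mu(\beta)$ nor any $\abs{g_\beta(a,c)}$ with $a\leq0\leq c$ exceeds its initial value.
\end{lemma}
\begin{proof}
The function $G(y)=g_\beta(y,y)$ is continuous and nondecreasing, and $G(y)-y$ is bounded. So the maximum defining $\mu$ is attained, $\mu$ is Lipschitz, and $G$ has a zero.
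Every zero $y_0$ satisfies $y_0\leq-\beta_1$ and $\abs{y_0}\leq\mu$.
This proves the lower bound, and shows that $G(y)$ has the sign of $y$ when $\abs y>\mu$.

The retraction has five stages. First raise $\beta_1$ to $0$ if it is negative. Then lower $\beta_2$ to $0$ if it is positive.
In the first stage $g_\beta(a,c)$ can change only by increasing to a value at most $a$, and in the second only by decreasing to a value at least $c$.
So $\abs{g_\beta(a,c)}$ does not grow if $a\leq0\leq c$.
Moreover the new value $\tilde G(y)$ lies between $G(y)$ and $y$. If $\abs y>\mu$ these two numbers have the same sign, whence $\abs y-2\abs{\tilde G(y)}\leq\max(\mu,-\abs y)=\mu$. The same bound is trivial if $\abs y\leq\mu$.

From now on $\beta_2\leq0\leq\beta_1$, so $G(y)=y+\beta_1$ and $\mu=\beta_1$.
Third, move $\beta_3$ linearly to $0$. As a function of $\beta_3$, $g_\beta(a,c)$ is the projection onto an interval or a point, so its absolute value does not grow.
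Fourth, raise $\beta_2$ to $0$. Then $g_\beta(a,c)$ can change only by increasing to a nonpositive value.
Finally $g_\beta(a,c)=(a+\beta_1)^+$, and we lower $\beta_1$ to $0$.
\end{proof}

Let $F$ be a convex circuit with $r$ inputs. Introduce complementary pairs $(y^-,y^+)$ and $(w_j,z_j)$, put $y=y^+-y^-$ and $Z=\sum_j z_j$, and consider the equations
\begin{gather}
w_j+z_j-y^+-y^-=x_j\quad\text{for all } j,\label{eq:switch}\\
\varphi:=y^++y^--2\abs{g_\beta(y-Z,y+Z)}+F_b(z)=u.\label{eq:phi}
\end{gather}
The middle term of $\varphi$ takes three gates,
\[
E_1=(\beta_3-\beta_2-y-Z)^+,\quad E_2=(\beta_1-\beta_3+y-Z+E_1)^+,\quad E_3=(\beta_3-E_1+E_2)^+,
\]
because $g_\beta=\beta_3-E_1+E_2$ and $\abs{g_\beta}=2E_3-g_\beta$.
Together with the equations of all gates, we obtain a square system. Its right-hand side is an invertible linear function of $(x,\beta,b,u)$.
The variables $y^-$, $w_j$ and $D_i$ form a basis whose columns do not involve the coefficients of $F$. The resulting matrix $M_F$ therefore depends affinely on these coefficients.

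\begin{proposition}\label{prop:branch}
Suppose that $F(\one_S)>-1$ for all $S\neq\emptyset$. Then the projection on $x$ is a homotopy equivalence from $H(M_F)$ onto
\[
U(F)=\bigl\{x>0:\ \tau+F((x+\tau\one)_S)>0\text{ for all }S\neq\emptyset\text{ and }\tau\geq0\bigr\}.
\]
If $r\geq2$, then $M_F$ is an S-matrix. If no piece of $F$ takes an odd integer value at a vector $\one_S$, then $M_F$ is non-degenerate.
\end{proposition}
\begin{proof}
Equations~\eqref{eq:switch} say that $x+\abs y\one\geq0$ and $z=(x+\abs y\one)_S$ for some set $S$. Let $\varphi_S(y)$ be the value of $\varphi$ on this \emph{branch}.
As $\abs y\to\infty$,
\[
\varphi_\emptyset(y)=-\abs y+O(1),\qquad \varphi_S(y)=(1+F(\one_S))\abs y+O(1)\quad(S\neq\emptyset).
\]
Suppose that the least entry $x_j$ of $x$ is nonpositive. Then the branches $\emptyset$ and $\{j\}$, restricted to $y\leq x_j$, meet at $y=x_j$. On their union $\varphi$ takes every real value, so the right-hand side is covered.
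For $r\geq2$ these covered half-spaces have the whole space as convex hull, and $M_F$ is an S-matrix.

Suppose now that $x>0$, so that all branches are defined on $\bbr$. The right-hand side is uncovered if and only if $\varphi_\emptyset<u<\varphi_S$ everywhere, for all $S\neq\emptyset$.
The maximum of $\varphi_\emptyset$ is $\mu(\beta)+F_b(0)$. With $v=u-\mu(\beta)-F_b(0)$, the condition becomes $v>0$ and
\begin{equation}\label{eq:gap}
v+\mu(\beta)+2\abs{g_\beta(y-Z,y+Z)}<\abs y+F_b(z)-F_b(0)
\end{equation}
on every branch $S\neq\emptyset$. On such a branch $y-Z<0<y+Z$.
Keeping $x$ and $v$ fixed, move $b$ linearly to $0$, and move $\beta$ to $0$ by Lemma~\ref{lem:g}. By~\eqref{eq:sub} and the lemma, \eqref{eq:gap} is preserved.
Thus $H(M_F)$ deformation retracts onto $\{(x,v):x>0,\ 0<v<m(x)\}$, where $m(x)$ is the minimum of $\tau+F((x+\tau\one)_S)$ over $S\neq\emptyset$ and $\tau\geq0$.
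This minimum is attained and is Lipschitz in $x$. We retract further onto the graph of $m/2$ over $U(F)$.

For the last claim, keep one variable in each pair and set the others, and the right-hand side, to zero.
The equations other than~\eqref{eq:phi} express all kept variables as multiples of the kept one among $y^\pm$.
Equation~\eqref{eq:phi} then multiplies this variable by an odd integer plus the value of a piece of $F$ at some $\one_S$. This factor is nonzero, so the kept columns are independent.
\end{proof}

\begin{example}
For $r=1$ and $F(z)=az$ with $\abs a<1$, we obtain a non-degenerate matrix of order $5$ that is a Q-matrix exactly when $a\leq0$. This is the phenomenon found in \cite{KW}.
\end{example}

\subsection{Tests}
We next choose $F$ so that $U(F)$ is a prescribed set.

\begin{definition}[Test]
A \emph{test} is a pair $(f,\cT)$. Here $f$ is a convex circuit with inputs $z_0,\dotsc,z_d$, and $\cT$ is a family of subsets $T\subseteq[d]$ defined by inequalities $a\cdot\one_T\leq c$ with $a\in\{-1,0,1\}^d$ and $c\in\mathbb Z$.
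The \emph{size} of a list of $s$ tests, where $d,s\geq1$, is $d+s$ plus its total number of gates and inequalities.
A number $\delta$ is \emph{admissible} if $1/\delta$ is an integer at least $80(d+s)$. We then put
\[
\cU=\bigl\{x\in(1,1+\delta)^d:\ f_k(1,x_T)>0\text{ for all }k\in[s]\text{ and }T\in\cT_k\bigr\}.
\]
\end{definition}

For use in Section~\ref{sec:rigid}, the construction below allows the $f_k$ to have an additional input vector $\zeta$.

Add $h=\lceil2\sqrt{d+s}\,\rceil+7$ inputs $z_{d+1},\dotsc,z_N$, called \emph{selectors}, where $N=d+h$. Note that $8N\delta\leq1$.
Assign to each pair $\pi$ of selectors a test, or an \emph{upper bound} for some $j\in[N]\setminus\pi$, or a \emph{lower bound} for such a $j$. Each test must be used exactly once, and each of the $2N$ bounds at least once.
This can be done greedily, since $\binom{h-1}2\geq2N+s$. In the three cases, put respectively
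\begin{align*}
G_\pi&=\max\Bigl\{f_k,\ 8\Bigl(\sum_{i=1}^da_iz_i-(c+\tfrac12)z_0\Bigr)\text{ for the inequalities of }\cT_k\Bigr\},\\
G_\pi&=L\bigl((1+\delta)z_0-z_j\bigr),\\
G_\pi&=L\max\{z_j-z_0,\ \tfrac12z_0-z_j\},
\end{align*}
where $L$ is a large multiple of $4/\delta$. Let
\begin{equation}\label{eq:F}
F=\max\Bigl\{G_\pi-4L\sum_{j\in\pi}z_j\ \text{ for all }\pi,\quad L\Bigl(\sum_{j=1}^Nz_j-2Nz_0\Bigr),\quad L\Bigl|\sum_{j>d}z_j-(h-2)z_0\Bigr|-\frac L2z_0\Bigr\}.
\end{equation}
We expand this into a single maximum. Its \emph{terms} are the $f_k-4L\sum_{j\in\pi}z_j$ and some linear forms in $z$ with even integer coefficients. We call the latter \emph{fixed} terms.

A vector $z$ is \emph{balanced} if $0<z_0<z_j<(1+\delta)z_0$ for all $j\in[N]$. It is \emph{nearly balanced} if $z_0>0$ and $\abs{z_j-z_0}\leq2\delta z_0$ for all $j$.
A set $S\subseteq\{0,\dotsc,N\}$ \emph{activates} test $k$ if $0\in S$, $S\cap[d]\in\cT_k$, and the selectors outside $S$ form the pair assigned to that test.

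\begin{lemma}\label{lem:tests}
The following holds for $L$ large enough.
\begin{enumerate}
\item[(a)] If $x>0$ is not balanced, there are $\tau\geq0$ and a set $S$, the complement of a pair assigned to a bound, such that $z=x+\tau\one$ is nearly balanced and $\tau+F(z_S,0)\leq0$.
\item[(b)] If $z$ is balanced and $S\neq\emptyset$ activates no test, then a fixed term is positive at $z_S$. Consequently $F(\one_S,\zeta)\geq0$ for all $\zeta$.
\item[(c)] If $z$ is balanced or equal to $\one$, and $S$ activates test $k$, then one term of $F(z_S,\zeta)$ equals $f_k(z_S,\zeta)$. If $\norm\zeta_1\leq4z_0$, all other terms are at most $-2z_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $L$ so large that $G_\pi(z_S,\zeta)\leq2Lz_0$ for all $\pi$ and $S$, whenever $z$ is nearly balanced and $\norm\zeta_1\leq4z_0$.
Suppose in addition that $0\in S$ and that the selectors outside $S$ form a pair $\pi$.
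Every other pair meets $S$, so it contributes at most $2Lz_0-4L(1-2\delta)z_0\leq-Lz_0$ to~\eqref{eq:F}.
The last two expressions of~\eqref{eq:F} are at most $-Lz_0/4$, because $2N\delta\leq1/4$.
So all terms outside $G_\pi$ are at most $-Lz_0/4\leq-2z_0$.

For $z$ balanced or equal to $\one$, the form attached to an inequality of $\cT_k$ is at most $-2z_0$ if $S\cap[d]$ satisfies the inequality, and at least $2z_0$ otherwise. This proves (c).

For (b), the second expression of~\eqref{eq:F} is positive if $0\notin S$. The third is positive if $0\in S$ and the number of missing selectors is not two.
Otherwise exactly one pair $\pi$ is missing. Either it carries a test with a violated inequality, or it carries a bound. In the second case $G_\pi>0$, whether or not $j\in S$. The consequence follows by letting $z$ tend to $\one$.

For (a), let $\Delta=\max_j\abs{x_j-x_0}$.
If $\Delta\leq2\delta x_0$, take $\tau=0$. Some $j$ has $x_j\geq(1+\delta)x_0$ or $x_j\leq x_0$, and the corresponding bound has $G_\pi\leq0$.
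If $\Delta>2\delta x_0$, define $\tau$ by $x_0+\tau=\Delta/(2\delta)$. Then $0<\tau<z_0$ and some $j$ has $z_j=(1\pm2\delta)z_0$. The corresponding bound has $G_\pi\leq-L\delta z_0\leq-\tau$.
\end{proof}

\begin{theorem}\label{thm:real}
For every list of tests of size $m$ and every admissible $\delta$, there is a non-degenerate S-matrix $M$ of order $O(m)$ such that $H(M)$ is homotopy equivalent to $\cU$. In particular, $M$ is a Q-matrix if and only if $\cU$ is empty.
If the coefficients of the circuits are affine functions of a parameter ranging over a cube, then $M$ can be chosen affine in this parameter.
\end{theorem}
\begin{proof}
Choose $\varepsilon>0$ so small that all pieces of the circuits $\varepsilon f_k^+$ have absolute value less than $1$ at all $0/1$ vectors. Form $F$ with $\varepsilon f_k^+$ in place of $f_k$.
Both $\varepsilon$ and $L$ can be chosen independently of the parameter, and $F$ has $O(m)$ inputs and gates.
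At $\one_S$, every piece of $F$ is at distance less than $1$ from an even integer.
By parts (b) and (c) of Lemma~\ref{lem:tests}, $F(z_S)\geq0$ if $z$ is balanced or equal to $\one$. So Proposition~\ref{prop:branch} applies to $M=M_F$.

By part (a), every $x\in U(F)$ is balanced. For balanced $x$ the vector $x+\tau\one$ is balanced too, so only $\tau=0$ imposes a condition.
By (b) and (c), this condition is $(x_1,\dotsc,x_d)/x_0\in\cU$.
Hence $U(F)$ is homeomorphic to $(0,\infty)\times\cU\times(1,1+\delta)^h$.
\end{proof}

The following special case will be needed in Section~\ref{sec:rigid}.

\begin{corollary}\label{coro:link}
Let $\nu\in\bbr^3$ have signs $(+,+,-)$ and let $\theta\in\{-1,1\}$. There is a non-degenerate matrix $\Lambda(\nu,\theta)$, continuous in $\nu$, whose leading $3\times3$ block is minus the identity and for which
\[
\emptyset\neq H(\Lambda(\nu,\theta))\subseteq\{q:\ \theta(\nu_1q_1+\nu_2q_2+\nu_3q_3)>0\}.
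\]
\end{corollary}
\begin{proof}
Use the single test $f=\theta(z_1+z_2-2z_3)$ with $\cT=\{[3]\}$, and list the pairs $(w_j,z_j)$, $j\in[3]$, first.
Solving for the basis adds the same equation~\eqref{eq:phi} to each equation~\eqref{eq:switch}. So $q_j-x_j$ does not depend on $j\in[3]$, and $q_1+q_2-2q_3=x_1+x_2-2x_3$.
The output form of $F$ is the sum of one gate and the last term of~\eqref{eq:F}, which does not contain $z_1,z_2,z_3$. So the leading block is minus the identity.
This settles $\nu=(1,1,-2)$. Conjugating by a positive diagonal matrix gives the general case.
\end{proof}

\section{Holes and Algebraic Characterizations}\label{sec:alg}

\begin{theorem}\label{thm:homotopy}
For every finite simplicial complex $K$ there is a non-degenerate S-matrix $M$ such that $H(M)$ is homotopy equivalent to $K$.
\end{theorem}
\begin{proof}
Let $[d]$ be the vertex set. The forms $\xi_i=2(z_i-z_0)/\delta-z_0$ identify $(1,1+\delta)^d$ with $(-1,1)^d$.
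Use the tests $\max_i\xi_i$ and, for each non-face $C$, $\max_{i\in C}(-\xi_i)$, all with $\cT=\{[d]\}$.
Then $\cU$ consists of the $\xi$ that have a positive entry and for which $\{i:\xi_i\geq0\}$ is a face.
It is covered by the open sets $\cU_i=\{\xi\in\cU:\xi_i>0\}$.
An intersection $\bigcap_{i\in C}\cU_i$ is non-empty exactly when $C$ is a face. It is then star-shaped around the point with entries $1/2$ on $C$ and $-1/2$ elsewhere.
The nerve theorem \cite[Corollary 4G.3]{Hatcher} and Theorem~\ref{thm:real} finish the proof.
\end{proof}

\begin{definition}[Sign characterization]
A \emph{sign characterization} in dimension $n$ is a finite set of polynomials in the entries of an $n\times n$ matrix whose signs determine whether it is a Q-matrix.
\end{definition}

For $n\leq3$ the subdeterminants form such a set \cite{GK}. In general, determinants of subdeterminants are enough. This is a quantitative form of the reasoning behind Gale's test \cite{AC}, and we include it for comparison with the lower bounds.

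\begin{proposition}\label{prop:upper}
For $n\geq2$ there is a sign characterization with at most $2^{n^2+n}$ polynomials, each of degree at most $n(n-1)$. A matrix of order $n$ has at most $2^{n^2+2n}$ holes.
\end{proposition}
\begin{proof}
There are $n2^{n-1}$ ways to omit one of the pairs $\{e_i,-M_i\}$ and pick a column from each of the others.
Each gives a linear form in $q$, namely the determinant of these columns and $q$. Its coefficients are zero or signed subdeterminants of $M$ of order at most $n-1$.
Let $\mathcal N$ be the matrix whose rows are these forms. It has rank $n$, since the forms $\pm q_i$ occur.

The signs of the maximal minors of $\mathcal N$ determine the set of sign vectors of $\mathcal Nq$, $q\in\bbr^n$, as a chirotope determines the covectors of its oriented matroid \cite[Chapter 3]{BLSWZ}.
By Cramer's rule, the sign vector of $\mathcal Nq$ and the signs of the principal minors determine whether $q$ lies in a full-dimensional c-cone.
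The other c-cones are nowhere dense, so they play no role in covering $\bbr^n$.
The maximal minors of $\mathcal N$ and the principal minors of $M$ thus form a sign characterization. There are at most $(3\cdot2^{n-1})^n+2^n$ of them.

For the second claim, take the facet hyperplanes of the full-dimensional c-cones, and one hyperplane containing each other c-cone. These at most $n2^n$ hyperplanes cut out at most $(3\cdot2^n)^n$ open cells, and every hole contains a cell.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item[(i)] Some non-degenerate S-matrix of order $n$ has at least $2^{cn^2}$ holes.
\item[(ii)] In every sign characterization, the degrees add up to at least $2^{cn^2}$.
\item[(iii)] Every sign characterization contains a polynomial of degree at least $cn^2$.
\end{enumerate}
Statements (ii) and (iii) hold even if the characterization is required to be correct only on non-degenerate S-matrices.
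\end{theorem}
\begin{proof}
For each integer $k\geq2$ we give tests of size $O(k)$, so that Theorem~\ref{thm:real} yields matrices of order $O(k)$. Padding then gives all large $n$.
Write $\xi_j=(z_j-z_0)/\delta$, which ranges over $(0,1)$.

(i) Let $d=2k$ and $\gamma=2^{-k}$, and take $14\delta<\gamma^k$. Put $Y=\sum_{i=1}^k2^{-i}z_{k+i}$. For $j\in[k]$ use the test
\[
f_j=\max\{Y+2\delta z_0-\xi_j,\ \ \xi_j-Y-(\gamma-2\delta)z_0\},\qquad\cT=\{T:T\supseteq[k]\}.
\]
The sets $T\in\cT$ correspond to the integers $0\leq a<2^k$ in such a way that $a\gamma\leq Y<a\gamma+\delta$.
For this $T$, the test excludes $\xi_j$ from an interval that contains $[a\gamma+3\delta,(a+1)\gamma-3\delta]$ and lies in $(a\gamma,(a+1)\gamma)$.
So on $\cU$ each of $\xi_1,\dotsc,\xi_k$ is within $3\delta$ of $\gamma\mathbb Z$, and all points with $\xi_1,\dotsc,\xi_k\in\gamma\mathbb Z\cap(0,1)$ belong to $\cU$.
Hence $\cU$ has at least $(2^k-1)^k$ components.

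(ii) For $t\in[0,1]$, add the two tests
\[
\delta z_0\pm\Bigl(\sum_{j=1}^k\gamma^{j-1}\xi_j-tz_0\Bigr)
\]
with the same $\cT$. We obtain a segment of matrices $M(t)$.
The grid points above give $(2^k-1)^k$ multiples of $\gamma^k$ at which $M(t)$ is not a Q-matrix.
If $\cU\neq\emptyset$, then $t$ is within $7\delta$ of $\gamma^k\mathbb Z$. So $M(t)$ is a Q-matrix at all odd multiples of $\gamma^k/2$.
The Q-property therefore changes at no fewer than $(2^k-1)^k-1$ values of $t$.
Each of them is a root of a polynomial of the characterization that does not vanish identically on the segment.

(iii) Take inputs $z_1,\dotsc,z_{k-1}$ and $k$ further inputs $\sigma_1,\dotsc,\sigma_k$. Let $\cT$ consist of the sets that omit exactly one $\sigma_j$ and nothing else.
For $(t,t')\in[0,1]^2$ put $\xi_0=z_0$ and $\xi_k=t'z_0$, and use the single test
\[
f=t^k\sum_{j=1}^k(\xi_{j-1}-\sigma_j)^++\sum_{j=1}^k(z_0-\xi_j-\sigma_j)^+-z_0.
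\]
The factor $t^k$ is applied by $k$ successive gates $E\mapsto(tE)^+$. So the circuit is convex, and its coefficients are affine in $(t,t')$.
When $\sigma_j$ is omitted, all other $\sigma_i$ exceed $1$ and $f=t^k\xi_{j-1}-\xi_j$.
These $k$ quantities can be made simultaneously positive if and only if $t'<t^{k^2}$.
Thus $M(t,t')$ is a Q-matrix exactly when $t'\geq t^{k^2}$.

Some polynomial of the characterization must then have a nonzero restriction to this plane that vanishes at infinitely many points of the curve $t'=t^{k^2}$. This restriction is divisible by $t'-t^{k^2}$, so its degree is at least $k^2$.
\end{proof}

\begin{remark}
P-matrices are described by $2^n-1$ polynomials of degree at most $n$. Theorem~\ref{thm:lower} rules out any characterization of Q-matrices by $2^{O(n)}$ polynomials of degree $2^{O(n)}$, whether or not they are subdeterminants.
\end{remark}

\section{Rigid Q-matrices}\label{sec:rigid}
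So far we have moved inside chosen families of matrices. We now construct Q-matrices for which an \emph{arbitrary} small perturbation opens a hole, unless it preserves certain equations.
The mechanism is a vector $q$ with exactly two solutions, near which the covering is tight.
We first show how to discard unwanted solutions, and how to cover the rest of the space without creating new ones.

\begin{definition}[Extension]
Let $M$ have order $n$ and, for $k\in[m]$, let $\Xi_k$ be a set of solutions of LCP$(q_k,M)$.
An \emph{extension} of these data is a matrix $\tilde M$ with leading principal submatrix $M$, together with vectors $\tilde q_k$ whose first $n$ entries form $q_k$.
We require that the solutions of LCP$(\tilde q_k,\tilde M)$ be exactly those of $\Xi_k$, completed with $z_i=0<w_i$ for all $i>n$.
\end{definition}

\subsection{Discarding Solutions}

\begin{proposition}\label{prop:select}
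Let $n\geq2$ and let each $\Xi_k$ consist of two points of $\Psi_M^{-1}(q_k)$. Suppose that
\begin{enumerate}
\item[(a)] some neighborhood of the segment joining them contains no other preimage of $q_k$;
\item[(b)] each of them has a neighborhood whose image is not a neighborhood of $q_k$.
\end{enumerate}
Then there is a super-regular extension.
\end{proposition}
\begin{proof}
We add gates with inputs $\xi^\pm$, and add vector multiples of some of them to $\Psi_M(\xi)$.
In the basis formed by $\xi^-$ and the $D_i$, the resulting matrix has leading block $M$.
For each $k$ we need offsets such that all gates are off on $\Xi_k$ and $q_k$ has no other preimage.

Let $K$ exceed all entries of $M$, and put
\[
\Psi_1(\xi)=\Psi_M(\xi)+K(\one\cdot\xi^+-C)^+\one,
\]
where $C$ is so large that this gate is off near all the segments.
The sum of the entries of $\Psi_1(\xi)$ is at least $c\norm\xi-O(1)$ for some $c>0$.

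Fix $k$. Let $O$ be a small open convex neighborhood of its segment, and let $\Omega$ be a large ball.
By (a) and (b), the map $\Psi_1-q_k$ has two zeros in the closure of $O$, both of local degree $0$. By Hopf's theorem, its restriction to $\partial O$ is null-homotopic in $\bbr^n\setminus\{0\}$.
So is its restriction to $\partial\Omega$, because on and outside this sphere its values lie in an open half-space.
The region between $\partial O$ and $\partial\Omega$ is a sphere times an interval.
Hence there is a continuous map $\Phi$, equal to $\Psi_1$ on $O$ and outside $\Omega$, with $\Phi^{-1}(q_k)=\Xi_k$.

By convolution and Riemann sums, $\Phi-\Psi_1$ is a uniform limit of finite sums $\sum_vc_v\chi_v$, where $c_v\in\bbr^n$, $v\notin O$, and
\[
\chi_v(\xi)=(\epsilon-\norm{\xi-v}_\infty)^+
\]
with $\epsilon$ tending to $0$.
Fix a neighborhood $O'$ of the segment with closure in $O$. Outside $O'$, $\norm{\Phi-q_k}$ is bounded away from $0$.
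For a good enough approximation, the map $\Psi_1+\sum_vc_v\chi_v$ therefore agrees with $\Psi_M$ on $O'$ and takes the value $q_k$ only on $\Xi_k$.

It remains to compute $\chi_v$ by suitable gates. Let $\ell_1,\dotsc,\ell_{2n}$ be the affine functions $\epsilon\pm(\xi_i-v_i)$.
The cube supporting $\chi_v$ is strictly separated from the segment. So there is an affine function $\ell_0$ that is at least $\epsilon$ on the cube, and less than $\min(0,\ell_1,\dotsc,\ell_{2n})$ on the segment.
The gates
\[
E_i=(\ell_0-E_1-\dotsb-E_{i-1}-\ell_i)^+\quad(i\in[2n]),\qquad E_{2n+1}=(\ell_0-E_1-\dotsb-E_{2n})^+
\]
give $E_{2n+1}=(\min_{i\geq0}\ell_i)^+=\chi_v$, and they are all off on the segment.

We add these gates for all $k$. When treating an index $k'\neq k$, we lower the constant term of $\ell_0$, which only changes offsets. If it is low enough, then $E_{2n+1}$ vanishes identically and all these gates are off on $\Xi_{k'}$.

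Finally, when all offsets are zero, every $E_{2n+1}$ vanishes identically. The homogeneous problem becomes $\xi^-+(K\one\one^{\mathsf T}-M)\xi^+=0$, which forces $\xi=0$, and then all gate variables vanish. So the extension is super-regular.
\end{proof}

\subsection{Completing a Covering}

\begin{proposition}\label{prop:complete}
Let $M$ be super-regular of order $n\geq2$. Let $q_1,\dotsc,q_m$ have covered neighborhoods $W_1,\dotsc,W_m$, and let $\Xi_k=\Psi_M^{-1}(q_k)$.
Then there is an extension $\tilde M$ that is a super-regular Q-matrix.

Moreover, $\tilde M$ is the value at $M$ of a continuous map $M'\mapsto\tilde M'$, defined near $M$, such that $\tilde M'$ has leading block $M'$ and is a Q-matrix whenever $M'$ covers all the $W_k$.
\end{proposition}
\begin{proof}
\emph{Construction.}
After scaling, we may assume that all entries of $M$ have absolute value less than $1/4$. Then $B=\one\one^{\mathsf T}-M$ has entries in $(3/4,5/4)$.
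Let $d=n+1$ and write $*$ for the index $n+1$.
Fix $\delta$ admissible for $(4m+3)^d+4$ tests, and put $\kappa=\delta/8$.
Scale the $q_k$ and $W_k$ so that $\norm{q_k}_\infty<\kappa/4$. Choose $\rho>0$ such that $W_k$ contains the cube of radius $4\rho$ around $q_k$.
Define $x^k\in(1,1+\delta)^d$ by
\[
x^k_i=1+\tfrac\delta2+(q_k)_i\quad(i\in[n]),\qquad(1-2\kappa)x^k_*=1+\tfrac\delta2.
\]
The points of $[1,1+\delta]^d$ at sup-distance at least $\rho$ from every $x^k$ form a union of at most $(4m+3)^d$ closed boxes.

The tests will have an additional input $\zeta\in\bbr^n$. Let $K=2+12/\rho$, let $0<\eta<\min(\rho,1/4)$ be specified later, and put
\[
\sigma=\sum_i\zeta_i,\qquad R=\sum_iB_{ii}\zeta_i,\qquad\ell=\eta(z_0-z_*)-\frac{z_*}2-\frac\sigma{2\kappa}.
\]
The tests are the following.
\begin{enumerate}
\item[(T1)] $\max\{\ell,\ 8\sigma-2z_0-8z_*\}$, with $T=\emptyset$ or $T=\{*\}$.
\item[(T2)] For each sign, $\max\{z_0\pm K(R-z_1-\dotsb-z_n),\ 2z_0-4R\}$, with $T=\{i\}$, $i\in[n]$.
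\item[(T3)] $\eta z_0$, with $T=[d]$.
\item[(T4)] For each of the boxes $\prod_i[a_i,a'_i]$, the maximum of $0$ and of all the forms $a_iz_0-z_i$ and $z_i-a'_iz_0$, with $T=[d]$.
\end{enumerate}
Let $F$ be given by~\eqref{eq:F}, with $L$ valid for all $\eta\leq1$ and all matrices near $M$. It is a maximum of linear forms, and we list first the one containing $\ell$.
Offsets add a constant to each form, and $F_b(0)$ is the largest of these constants. We denote by $\alpha$ the constant added to the first form.

The system consists of~\eqref{eq:switch}, of $n$ complementary pairs $(\omega_j,\zeta_j)$ with
\begin{equation}\label{eq:inner}
\omega_j=p_j+y^++y^-+8\sum_{i\in[n]\setminus\{j\}}z_i-(1-\kappa)z_*-(B\zeta)_j,
\end{equation}
and of the following equation together with its gates:
\[
\varphi:=y^++\tfrac32y^--2\abs{g_\beta(y-Z,y+Z)}+F_b(z,\zeta)=u,\qquad Z=\sum_jz_j+2\sigma.
\]
A \emph{state} is a solution $(y,z,\zeta)$ of~\eqref{eq:switch} and~\eqref{eq:inner}. The right-hand side $(x,p,\beta,b,u)$ is covered if and only if $\varphi=u$ at some state.
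Write $\tau=\abs y$, and let $S_*$ be the set that activates (T1) with $T=\{*\}$.
On the branch $S_*$, direct substitution gives
\begin{align}
\kappa\tau&=\sigma+\kappa x_*+2\kappa\eta(x_*-x_0)+2\kappa(\tau+\ell),\label{eq:tau}\\
\omega&=Q(\tau+\ell)+M\zeta,\label{eq:work}
\end{align}
where
\[
Q(c)=p+\bigl(2\kappa c+2\kappa\eta(x_*-x_0)-(1-2\kappa)x_*\bigr)\one.
\]
The original problem thus appears on this branch. The other branches serve to bring its right-hand side close to some $q_k$.

\smallskip
\emph{Step 1: an uncovered right-hand side has $x>0$ and $p>0$.}
Suppose that the least entry $y_0$ of $(x,p)$ is nonpositive. The states with $z=0$, $\zeta=0$ and $y\leq y_0$ form a ray on which $\varphi\to-\infty$.
It suffices to connect its endpoint to a state with $\varphi>u$.

If $y_0=x_j$, use the branch $\{j\}$ with $\zeta=0$ and $y\leq y_0$. Its points are states, since every $\omega_i$ is at least $p_i+\tau-z_j\geq0$. On it $\varphi\to+\infty$ by Lemma~\ref{lem:tests}(b).

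Otherwise $y_0=\min_ip_i$. We use the following theorem \cite{Browder}: if $C\subset\bbr^n$ is compact and convex and $P:[0,\bar\sigma]\times C\to C$ is continuous, then the set $\{(\sigma,\lambda):P(\sigma,\lambda)=\lambda\}$ has a connected subset meeting both $\sigma=0$ and $\sigma=\bar\sigma$.
Let $C$ be the standard simplex and let $P(\sigma,\lambda)$ be the projection of $\lambda+\sigma B\lambda-p$ onto $C$.
A fixed point is supported on the largest entries of $\sigma B\lambda-p$. It thus gives a state with $z=0$, $\zeta=\sigma\lambda$ and $y=-\max_i(B\zeta-p)_i\leq y_0$.
For $\sigma=0$ this is the endpoint of the ray.
For large $\sigma$ we have $\sigma/2\leq\tau\leq Z$, so $g_\beta$ is bounded. As $F(0,\zeta)\geq0$, we get $\varphi>u$ for $\bar\sigma$ large.

\smallskip
\emph{Step 2: every right-hand side is covered.}
Suppose that one is not. By Step 1, the branch $z=0$, $\zeta=0$ is defined for all $y$, so $u>\mu(\beta)+F_b(0)$.
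Consider the following rays of states, with $y\geq0$.
\begin{itemize}
\item The branch provided by Lemma~\ref{lem:tests}(a), if any, from the given $\tau$ on, with $\zeta=0$.
\item For balanced $x$, the branches other than $S_*$ that activate (T1), (T3) or (T4), with $\zeta=0$.
\item For balanced $x$ scaled so that $x_0=1$, the branches that activate (T2) with $T=\{i\}$, with $\zeta=(p_i+y)e_i/B_{ii}$ and $y\geq3+p_i$. Here $\frac34z_0\leq R\leq2z_0$.
\end{itemize}
They consist of states, because the factor $8$ in~\eqref{eq:inner} outweighs $z_*$ in the first two cases and $B_{ji}\zeta_i$, $j\neq i$, in the third.
On each of them $g_\beta$ is bounded and $F$ is nonnegative on the direction of the ray. So $\varphi\to+\infty$, and $\varphi>u$ along the whole ray. By~\eqref{eq:sub}, $\tau+F(z,\zeta)>0$ on these rays.

Lemma~\ref{lem:tests}(a) now shows that $x$ is balanced, and we scale so that $x_0=1$.
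The tests (T4) at $y=0$ show that $(x_1,\dotsc,x_d)$ is within $\rho$ of some $x^k$.
The tests (T2) at $y=3+p_i$ give $K\abs{p_i-x_i}<2z_0=8+2p_i$, whence $\abs{p_i-x_i}<\rho$.

The test (T1) with $T=\emptyset$ at $y=0$ gives
\[
\mu(\beta)+F_b(0)<u<\max\{\alpha+\eta,\ F_b(0)-2\}-2\abs{g_\beta(-Z_1,Z_1)},
\]
where $Z_1\geq1$ is the value of $Z$ there. Since $\alpha\leq F_b(0)$, we obtain
\[
\beta_1\leq\mu(\beta)<\eta,\qquad F_b(0)-\alpha<\eta,\qquad0<u-\alpha<\eta,\qquad\abs{g_\beta(-Z_1,Z_1)}<\eta/2.
\]
Likewise (T3) gives $\abs{g_\beta(-Z_2,Z_2)}<\eta/2$ for some $Z_2\geq Z_1+1$.
As $\beta_1-Z_i<-\eta$, both numbers $\min\{\beta_3,Z_i+\beta_2\}$ lie in $(-\eta/2,\eta/2)$. Therefore $Z_1+\beta_2>-\eta/2$ and $\abs{\beta_3}<\eta/2$.
On the branch $S_*$ with $y>0$ we have $y-Z\leq-1$ and $y+Z\geq Z_1+1$, so $g_\beta=\beta_3$ there.

Put $c=u-\alpha+2\abs{\beta_3}$, which lies in $(0,2\eta)$. Then $\norm{Q(c)-q_k}_\infty<4\rho$, so LCP$(Q(c),M)$ has a solution $(\omega,\zeta)$.
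Define $y=\tau$ by~\eqref{eq:tau} with $c$ in place of $\tau+\ell$. Then $\kappa\tau>\sigma\geq0$ and $\tau+\ell=c$. By~\eqref{eq:work} this is a state on $S_*$.
At this state $\ell>-\tau$, while all other terms of $F$ are at most $-2z_0$, because $\sigma\leq z_*$.
Hence $F_b=\alpha+\ell$ and $\varphi=\tau-2\abs{\beta_3}+\alpha+\ell=u$, a contradiction.

Steps 1 and 2 apply unchanged to every $M'$ near $M$ that covers the $W_k$.

\smallskip
\emph{Step 3: the vectors $\tilde q_k$.}
Take $x_0=1$, $(x_1,\dotsc,x_d)=x^k$, and $x_j=1+\delta/2$ for the selectors. Take $b=0$, $\beta=(0,0,-\eta/8)$ and $u=\eta/2$.
With $c=3\eta/4$, define $p$ by $Q(c)=q_k$. Then $\abs{p_i-x_i}<\eta$, and $1<p_i<1+\delta$ if $\eta$ is small.

At the states with $(z,\zeta)=0$ we have $\varphi\leq0<u$.
If $\zeta\neq0$ and $z_1=\dotsb=z_d=0$, then $(B\zeta)_i=p_i+\tau$ for some $i$, so
\begin{equation}\label{eq:big}
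\sigma\geq\tfrac45(x_0+\tau).
\end{equation}
At all states with $(z,\zeta)\neq0$ we thus have $Z\geq\tau+1$. It follows that $g_\beta=\beta_3$ and
\[
\varphi-u=\tau+\tfrac12y^-+F(z,\zeta)-c.
\]
We claim that for small $\eta$ we have $\tau+F\geq\eta$ at all these states, except on $S_*$.
\begin{itemize}
\item If $S\neq\emptyset$ activates no test, or activates (T4), then $F$ is bounded below by a continuous nonnegative function of $\tau$ that is positive at $0$ and independent of $\eta$.
\item If $S=\emptyset$, or if $S$ activates (T1) with $T=\emptyset$, and $\zeta\neq0$, then $F\geq8\sigma-2z_0>1$ by~\eqref{eq:big}.
\item If $S$ activates (T1) with $T=\emptyset$ and $\zeta=0$, or activates (T3), then $F\geq\eta z_0$.
\item If $S$ activates (T2) with $T=\{i\}$, then $\omega_i\geq0$ gives $\sigma\leq2z_0$, so $\omega_j>0$ for $j\neq i$. Either $\zeta=0$ and $F\geq2z_0$, or $R=p_i+\tau$ and $F\geq z_0-K\eta$.
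\end{itemize}
This proves the claim, and we now fix $\eta$. All solutions lie on $S_*$.

On $S_*$, the inequality $\omega_1\geq0$ gives $\frac34\sigma\leq p_1-x_*+\kappa z_*$, so $\sigma\leq z_*$. All terms other than $\ell$ are therefore at most $-2z_0$.
Put $t=2\kappa(\tau+\ell-c)$. Then~\eqref{eq:work} reads $\omega=q_k+t\one+M\zeta$, which implies $t\geq-\norm{q_k}_\infty-\sigma/4$.
If $y\leq0$, then~\eqref{eq:tau} gives
\begin{equation}\label{eq:neg}
2\kappa(\varphi-u)\geq\kappa\tau+t\geq\sigma+\kappa x_*+2t\geq\sigma/2+\kappa x_*-2\norm{q_k}_\infty>0.
\end{equation}
If $y>0$, then $\varphi=u$ means $F=c-\tau$. As $c-\tau>-2z_0$, this is equivalent to $t=0$.
By~\eqref{eq:tau} and~\eqref{eq:work}, the solutions are thus in bijection with those of LCP$(q_k,M)$.

At all these solutions, for all $k$, we have $y>0$, the branch is $S_*$, the three gates of $g_\beta$ are off, and all gates of $F$ are on.
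The corresponding positive variables, together with $\omega$, form a basis, because $\tau+\ell$ has slope $1/2$ in $\tau$.
Let $\tilde M$ be the matrix in this basis, with the pairs $(\omega_j,\zeta_j)$ first. By~\eqref{eq:work} it is an extension. The same basis defines $\tilde M'$.

\smallskip
\emph{Step 4: $\tilde M$ is super-regular.}
Let the right-hand side be zero. If $y=0$, then $z=0$ and $\omega=-B\zeta$, so all variables vanish.
Otherwise scale so that $\tau=1$ and $z=\one_S$. If $(z,\zeta)=0$, then $\varphi<0$. If not, then $Z\geq1$ and $g_0=0$.
The four cases of Step 3 give $F\geq0$, hence $\varphi>0$, unless $S=S_*$.

On $S_*$ we argue as in Step 3, with $x$, $p$, $c$ and $q_k$ equal to zero.
For $y<0$, the first two inequalities of~\eqref{eq:neg} show that $\varphi>0$: either $t\geq0$, or $-\sigma/4\leq t<0$.
For $y>0$, the equation $\varphi=0$ forces $t=0$. Then $\zeta$ solves LCP$(0,M)$ with $\sigma=\kappa>0$, contrary to the super-regularity of $M$.
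\end{proof}

\subsection{Enforcing Collinearities}
Let $V$ be a real $3\times d$ matrix whose columns $V_1,\dotsc,V_d$ are pairwise independent. They represent $d$ distinct points of the projective plane.
Let $X(V)$ be the set of $3\times d$ matrices in which every triple of columns that is dependent in $V$ is still dependent.
Near $V$, this is the realization space of the configuration. These are the spaces to which Mn\"ev's universality theorem applies \cite{Mnev}.

\begin{theorem}\label{thm:rigid}
After replacing $V$ by $GV$ for a suitable invertible rational matrix $G$, the following holds for all large $n$.
There is a super-regular Q-matrix $M$ of order $n$ having $V$ as a submatrix such that, with $\operatorname{pr}$ denoting the extraction of this submatrix,
\begin{enumerate}
\item[(i)] every Q-matrix $M'$ close enough to $M$ satisfies $\operatorname{pr}(M')\in X(V)$;
\item[(ii)] there is a continuous map $\iota$ from a neighborhood of $V$ in $X(V)$ to the Q-matrices, with $\iota(V)=M$ and $\operatorname{pr}(\iota(V'))=V'$.
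\end{enumerate}
\end{theorem}
\begin{proof}
If there is no dependent triple, place $V$ above the diagonal of a unit triangular matrix, which is a P-matrix. Assume from now on that there is one.

Each dependent triple $I$ spans a plane. The normals to these planes can be oriented to lie in an open half-space, hence in the interior of a rational simplicial cone. So we can choose $G$ such that they all have signs $(+,+,-)$.
Write $I=\{j,a,b\}$ in such a way that $\nu_I=V_a\times V_b$ has these signs.
Let $\gamma\in\bbr^d$, depending on $I$, have support exactly $I$ and satisfy $V\gamma=0$ and $\gamma_j>0$.

\smallskip
\emph{A local model.}
We define a matrix $M^0$. Its indices are $[d]$, a set $J$ of three indices, and a block $A=A(I,i,\theta)$ for each dependent triple $I$, each $i\in\{1,2\}$ and each $\theta\in\{-1,1\}$.
The block $A$ is such that $J\cup A$ indexes a copy $\Lambda^A$ of the matrix $\Lambda(\nu_I,\theta)$ of Corollary~\ref{coro:link}. The equations are
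\begin{align*}
w_{[d]}&=q_{[d]}-z_{[d]},\\
w_J&=q_J+Vz_{[d]}-z_J+\sum_A\Lambda^A_{JA}z_A,\\
w_A&=q_A+(-1)^iz_j\one+\Lambda^A_{AJ}z_J+\Lambda^A_{AA}z_A,
\end{align*}
where in the last line $j$ is the distinguished element of $I$.

Fix $I$ and $\theta$, and put $A_1=A(I,1,\theta)$ and $A_2=A(I,2,-\theta)$.
Define $q=q(I,\theta)$ by $q_l=\abs{\gamma_l}$ for $l\in I$, $q_l=1$ for $l\in[d]\setminus I$, and
\[
q_J=-V\gamma^+=-V\gamma^-,\qquad q_{A_1}=\gamma_j\one,\qquad q_{A_2}=0,
\]
with large positive entries on all other blocks.
It has a solution $\xi^1$ with $z=(\gamma^+,0)$ and a solution $\xi^2$ with $z=(\gamma^-,0)$. The zero entries of $\xi^i$ are exactly those in $J\cup A_i$.

Let $I_1$ and $I_2$ be the supports of $\gamma^+$ and $\gamma^-$.
For $q'$ near $q$, a solution near $\xi^i$ has $z_{[d]}=q'_{I_i}$, and $z_A=0$ for $A\neq A_i$. What remains is an LCP with matrix $\Lambda^{A_i}$ and a small right-hand side, whose $J$-part is $q'_J+Vq'_{I_i}$.
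Since $\Lambda^{A_i}$ is super-regular, all solutions of this LCP are small, and they give solutions near $\xi^i$.
In particular $\xi^i$ is isolated. Since $\Lambda^{A_i}$ has a hole, hypothesis (b) of Proposition~\ref{prop:select} holds.
Hypothesis (a) holds because every solution for $q$ has $\xi_j=\pm\gamma_j$, and on the segment this happens only at the endpoints.

Suppose that $q'$ has no solution near $\xi^1$ or $\xi^2$. Then Corollary~\ref{coro:link} gives
\begin{equation}\label{eq:tight}
\theta\,\nu_I\cdot(q'_J+Vq'_{I_1})>0>\theta\,\nu_I\cdot(q'_J+Vq'_{I_2}).
\end{equation}
This is impossible, as $\nu_I$ is orthogonal to the three columns in $I$. So $q$ is surrounded, by means of solutions near $\xi^1$ and $\xi^2$.

Apply Proposition~\ref{prop:select} to all the vectors $q(I,\theta)$, keeping these two solutions for each. The extended vectors are still surrounded, since the new gates are off near the kept solutions.
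Then apply Proposition~\ref{prop:complete}, and pad to order $n$.
We obtain a super-regular Q-matrix $M$ with leading block $M^0$, so that $M_{J,[d]}=V$.
For each $(I,\theta)$ it has a right-hand side with exactly two solutions, whose zero entries are still $J\cup A_1$ and $J\cup A_2$. We keep the names $q$, $\xi^1$ and $\xi^2$.

\smallskip
\emph{Proof of (ii).}
For $V'\in X(V)$ near $V$, build the local model with $V'$ and the normals $V'_a\times V'_b$.
Then~\eqref{eq:tight} remains impossible. By Lemma~\ref{lem:stable} applied to the $\Lambda^A$, a fixed neighborhood of each $q(I,\theta)$ is covered by solutions near $\xi^1$ and $\xi^2$.
Add the same gates as for $V$. They remain off at these solutions, so fixed neighborhoods of the extended vectors are covered.
We use these neighborhoods as the $W_k$ in Proposition~\ref{prop:complete}, whose second part then provides $\iota$.

\smallskip
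\emph{Proof of (i).}
Let $M'$ be close to $M$ and let $V'=\operatorname{pr}(M')$. Suppose that $\Delta=(V'_a\times V'_b)\cdot V'_j\neq0$ for some dependent triple $I$ of $V$. Take $\theta$ to be the sign of $\Delta$.
We exhibit an uncovered vector near $q=q(I,\theta)$.

Pick $v^i\in H(\Lambda^{A_i})$, independently of $M'$, and extend it by zeros to $\bbr^n$. Then
\begin{equation}\label{eq:sign}
\theta\,\nu_I\cdot(v^1-v^2)_J>0.
\end{equation}
The variables that are positive in at least one of $\xi^1,\xi^2$ are the $w_l$ with $l\notin J$ and the $z_l$ with $l\in I$.
Let $C(M')$ be the $n\times n$ matrix of their columns $e_l$ and $-M'_l$.
The columns of $C(M)$ span the hyperplane $\{v:\nu_I\cdot v_J=0\}$.
By~\eqref{eq:sign}, the matrix $\bigl(C(M)\ \ v^1-v^2\bigr)$ has rank $n$. Its kernel is spanned by $(c,0)$, where $c$ lists the values of these variables at $\xi^1$ minus their values at $\xi^2$.
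Hence there is $(c',\lambda)$ close to $(c,0)$ with
\[
C(M')c'+\lambda(v^1-v^2)=0.
\]
Multiplying the rows in $J$ by $V'_a\times V'_b$ gives
\[
\lambda\,(V'_a\times V'_b)\cdot(v^1-v^2)_J=\gamma'_j\Delta,
\]
where $\gamma'_j$, the entry of $c'$ for the variable $z_j$, is close to $\gamma_j>0$. By~\eqref{eq:sign} and the choice of $\theta$, we have $\lambda>0$.

Each of the $n$ variables is positive in $\xi^1$ or in $\xi^2$. So we can realize $c'$ as the difference of their values at two points $\hat\xi^i$ close to $\xi^i$ and with the same signs. Then
\[
q':=\Psi_{M'}(\hat\xi^1)+\lambda v^1=\Psi_{M'}(\hat\xi^2)+\lambda v^2
\]
is close to $q$. By Lemma~\ref{lem:stable}, any solution of LCP$(q',M')$ is close to some $\xi^i$. It therefore has the signs of $\xi^i$ outside $J\cup A_i$.

Project $\bbr^n$ onto $\bbr^{J\cup A_i}$ along the columns of the variables that are positive in $\xi^i$.
For $M'=M$ this projection is well defined, and it sends the pairs of columns indexed by $J\cup A_i$ to those of $\Lambda^{A_i}$. For $M'$ near $M$ it sends them to a small perturbation of these.
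It also sends $q'$ to $\lambda v^i$.
A solution near $\xi^i$ would thus show that this perturbation covers $v^i$, contradicting Lemma~\ref{lem:stable}. So $q'\in H(M')$.
\end{proof}

\begin{corollary}\label{coro:irrational}
Let $\alpha$ be a real algebraic number. For all large $n$ there is a super-regular Q-matrix $M$ of order $n$ such that, for every Q-matrix $M'$ near $M$, the field generated by the entries of $M'$ contains $\alpha$.

In particular, for all large $n$, the rational Q-matrices are not dense among the Q-matrices, and the set of Q-matrices is not contained in the closure of its interior.
\end{corollary}
\begin{proof}
Von Staudt's constructions \cite{MacLane} give a finite configuration in the real projective plane with the following property. It has four collinear points of cross-ratio $\alpha$, and in every configuration with the same collinear triples this cross-ratio is a root of the minimal polynomial of $\alpha$. (We may assume that $\alpha$ is irrational.)

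Let $V$ represent this configuration, and apply Theorem~\ref{thm:rigid}.
For a Q-matrix $M'$ near $M$, the matrix $\operatorname{pr}(M')$ has exactly the dependent triples of $V$. By continuity its cross-ratio equals $\alpha$. This cross-ratio is a rational function, with integer coefficients, of the entries of $M'$.

So no Q-matrix near $M$ is rational. As every non-empty open set contains rational matrices, the set of Q-matrices has no interior point near $M$.
\end{proof}

\section*{Conclusion}
The simple picture obtained by \cite{GK} in dimension $3$ does not persist in high dimensions.
Holes can have any finite homotopy type, and sign conditions need degree $\Theta(n^2)$ and total degree $2^{\Theta(n^2)}$.
Any pattern in these conditions must also accommodate the incidence equations of all planar configurations.
One practical consequence is that rounding can fail at every precision: some Q-matrices have no rational Q-matrix nearby.

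Several points are left open.
Our upper and lower bounds differ by a constant factor in the degree and in the exponents.
The matrices of Theorem~\ref{thm:rigid} are super-regular, but we have not shown that they can be taken non-degenerate. Nor have we shown that the set of Q-matrices is locally a product of $X(V)$ with a Euclidean space.
Finally, these matrices are very large, and we do not know the least order in which rational Q-matrices fail to be dense.

\end{document}
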